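# Minimax Error Variance Estimation in Ultrahigh Dimensional Additive Models without Sure Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the error variance in an additive model with $p\ge n$ predictors, at most $s$ active components of smoothness $\alpha>1/4$, and an unknown design density. Chen, Fan and Li (2018) obtained the oracle normal limit by assuming sure screening, $\alpha\ge2$ and $s=o(n^{(2\alpha-1)/(8\alpha+4)})$. We remove the screening assumption and find the exact threshold. For sub-Gaussian errors, the oracle limit is uniformly attainable if and only if
$$s=o\Big(\min\big\{\sqrt n/\log p,\ n^{(4\alpha-1)/(8\alpha+2)}(\log p)^{-2\alpha/(4\alpha+1)}\big\}\Big).$$
It is attained by a polynomial-time estimator that uses neither $s$ nor $\alpha$. For $p\ge n^2$ we also show that the minimax rate is the smaller of one and
$$n^{-1/2}+\frac{s\log p}{n}+s\Big(\frac{\sqrt{\log p}}{n}\Big)^{4\alpha/(4\alpha+1)}+s\Big(\frac sn\Big)^{2\alpha}.$$
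The bounds match up to constants unless the last term dominates, in which case they match up to a factor $n^{o(1)}$. The results extend to sub-exponential errors under a growth condition on $\log p$.

**Key words:** Local search, Minimax rate, Refitted cross-validation, Sparse additive model, Variance estimation

## 1 Introduction

Tests, confidence intervals and model selection criteria in regression all depend on an estimate of the error variance. When predictors far outnumber observations, some of them fit the realized noise by chance, and the residual mean square of a selected model is too small. For linear models, Fan, Guo and Hao (2012) corrected this by refitted cross-validation (RCV), and Verzelen and Gassiat (2018) studied the minimax rates.

Chen, Fan and Li (2018) extended RCV to sparse additive models. Their Theorem 2 states that the RCV estimator has the same normal limit as the oracle that observes the errors. It assumes smoothness $\alpha\ge2$ and a screening step that retains every active predictor while selecting only $o(n^{(2\alpha-1)/(8\alpha+4)})$ predictors. Such screening requires every active component to be strong. This paper asks what is possible without that requirement, and how large the sparsity can be.

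One can avoid screening by averaging the squared held-out residuals of an estimate of the regression function. The bias then equals the prediction error, whose minimax order is $s\log(p/s)/n+sn^{-2\alpha/(2\alpha+1)}$ (Raskutti, Wainwright and Yu, 2012; see also Tan and Zhang, 2019). Signal detection is easier than prediction. In Gaussian white noise with known variance and $s$ well below $\sqrt p$, the squared detection radius is $s\log p/n+s(\sqrt{\log p}/n)^{4\alpha/(4\alpha+1)}$ (Ingster and Lepski, 2003; Gayraud and Ingster, 2012; Kotekal and Gao, 2023). Those results concern testing with independent, orthogonal coordinates. Optimal variance estimation under random design has been studied in fixed dimension by Shen, Gao, Witten and Han (2020), who include additive models, and recently by Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026). To our knowledge, the optimal rate for sparse additive models has not been determined.

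Our contributions are as follows. (a) We attain the detection rate for variance estimation under an unknown dependent design, adaptively and in polynomial time. (b) We give a necessary and sufficient condition on $s$ for the oracle limit. (c) We show that for larger $s$ the rate is governed by a further term $s(s/n)^{2\alpha}$, which persists when the active set is known. For $p$ polynomial in $n$, the table gives the exponent $\beta$ up to which $s=n^\beta$ permits the oracle limit.

| Result | Sure screening | Exponent | $\alpha=2$ |
|---|---|---|---|
| Chen, Fan and Li (2018), $\alpha\ge2$ | assumed | $(2\alpha-1)/(8\alpha+4)$ | $3/20$ |
| Held-out residuals, $\alpha>1/2$ | not assumed | $(2\alpha-1)/(4\alpha+2)$ | $3/10$ |
| Theorem 2, $\alpha>1/4$ | not assumed | $(4\alpha-1)/(8\alpha+2)$, optimal | $7/18$ |
| Proposition 1, $\alpha>1/4$ | assumed | $(4\alpha-1)/(4\alpha+2)$, optimal | $7/10$ |

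Several ingredients come from earlier work. Optimizing a penalized one-sided estimate of a quadratic functional is due to Laurent and Massart (2000). Swapping algorithms for sparse least squares were analyzed by Vats and Baraniuk (2013) and Axiotis and Sviridenko (2020). We adapt the usual comparison of an insertion with a deletion so that their degrees of freedom cancel. The prior in Theorem 3 is the standard one from detection theory. In Theorem 4 we reweight a prior to cancel a random normalizing constant, a device that Aronow and Lopatto (2026) use in a Poissonized form. The link between unknown covariance and approximation on a spectrum appears in Kong and Valiant (2018).

Section 2 defines the estimators and gives their sampling properties. Section 3 contains the lower bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 New procedures for error variance estimation

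We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^T\in[0,1]^p$ and
$$Y=f(\mathbf x)+\varepsilon,\qquad f(\mathbf x)=\mu+\sum_{j\in S}f_j(X_j),\qquad |S|\le s. \tag{2.1}$$
Here $\int_0^1f_j=0$, $E\varepsilon=0$ and $E\varepsilon^2=\sigma^2$. Throughout, $1\le s\le n\le p$ and $n$ is sufficiently large. We write $\mathbf Y,\mathbf f,\boldsymbol\varepsilon\in\mathbb R^n$ for the sample vectors and $\tilde\sigma^2=\|\boldsymbol\varepsilon\|^2/n$ for the oracle estimator.

### 2.1 Penalized residual mean squares and swapping

Fix a degree $l\ge1$. Let $\mathcal S_K$ be the space of splines of degree $l$ on $K$ equal subintervals of $[0,1]$ that integrate to zero. Its dimension is $k=K+l-1$. For $A\subset\{1,\dots,p\}$, let $\mathcal H_A$ consist of the functions $h_0+\sum_{j\in A}h_j(X_j)$ with $h_0\in\mathbb R$ and $h_j\in\mathcal S_K$. Let $P_A$ be the orthogonal projection of $\mathbb R^n$ onto their evaluation vectors. The dependence on $K$ is suppressed. Define
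$$\mathrm{RSS}(A)=\|(I-P_A)\mathbf Y\|^2,\qquad \hat v(A,K)=\frac{\mathrm{RSS}(A)}{n-\operatorname{rank}P_A}.$$

A pair of positive integers $(m,K)$ is *admissible* if $1+mk\le n/2$. Put
$$\delta_K=\frac{\sqrt{K\log p}+\vartheta\log p}{n},$$
where $\vartheta=1$ for sub-Gaussian errors and $\vartheta=\log^2n$ for sub-exponential errors. With $\Lambda$ the bound on the error scale in (C1) below, the exhaustive estimator is
$$\hat\sigma^2_{\rm EX}=3\Lambda^2\wedge\min_{(|A|,K)\text{ admissible}}\{\hat v(A,K)+\lambda|A|\delta_K\}. \tag{2.2}$$
The penalty grows like $\sqrt K$ rather than $K$, so it permits undersmoothing.

To avoid exhaustive search, run the following for each admissible $(m,K)$. Start from any set of size $m$. Exchange one member for one non-member whenever this multiplies $n+\mathrm{RSS}$ by a factor less than $1-1/n$. Let $\hat A_{m,K}$ be the set at which no such exchange remains, and define
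$$\hat\sigma^2_{\rm SW}=3\Lambda^2\wedge\min_{(m,K)\text{ admissible}}\{\hat v(\hat A_{m,K},K)+\lambda m\delta_K\}. \tag{2.3}$$
There are at most $n^2$ runs. Each makes at most $n\log(1+\|\mathbf Y\|^2/n)$ exchanges, and each search for an exchange needs at most $np$ least squares fits. Thus (2.3) is computable in polynomial time.

### 2.2 Sampling properties

We use the following conditions.

**(C1)** The error is independent of $\mathbf x$, and $E\exp(|\varepsilon/\Lambda|^\nu)\le2$, where $\nu=1$ (sub-exponential) or $\nu=2$ (sub-Gaussian).

**(C2)** For some $1/4<\alpha\le l+1$ and $r=\lceil\alpha\rceil-1$, each component satisfies $|f_j^{(r)}(x)-f_j^{(r)}(y)|\le L|x-y|^{\alpha-r}$.

**(C3)** The density $g$ of $\mathbf x$ satisfies $b\le g\le B$, for constants $0<b<1<B$.

With $\nu=1$ and $\alpha\ge2$, these are the model conditions of Chen, Fan and Li (2018), whose proof of their Theorem 2 also uses the independence in (C1). Let $\mathcal P$ be the class of distributions satisfying (2.1) and (C1)–(C3). Constants $c,C>0$ may change from line to line and do not depend on $n,p,s$ or the member of $\mathcal P$.

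Define
$$K_*=\Big(\frac{n^2}{\log p}\Big)^{1/(4\alpha+1)},\qquad \tau_n=\frac{\log p}n+K_*^{-2\alpha},\qquad \bar\tau_n=\frac{\vartheta\log p}n+K_*^{-2\alpha}.$$
Note that $K_*^{-2\alpha}=\sqrt{K_*\log p}/n=(\sqrt{\log p}/n)^{4\alpha/(4\alpha+1)}$. The next condition serves only to ensure that $\bar\tau_n\asymp\tau_n$.

**(C4)** Either $\nu=2$, or $\log p\le n^\zeta$ for some fixed $\zeta<1/(2\alpha+1)$.

We first bound the effect of spurious correlation for all models at once.

**Lemma 1.** *Under (C1), there is $C_0=C_0(\Lambda,l)$ such that, with probability at least $1-Cn^{-2}$, for all $A$ and $K$ with $(|A|,K)$ admissible,*
$$-C_0|A|\delta_K\le\hat v(A,K)-\tilde\sigma^2\le\frac3n\|(I-P_A)\mathbf f\|^2+C_0|A|\delta_K .$$

This holds for every design. The bound is linear in $|A|$, whereas the bound in Lemma 1 of Chen, Fan and Li (2018) is exponential. From now on $\lambda\ge C_0$ is a fixed constant.

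**Theorem 1.** *Under (C1)–(C3),*

(i) $\displaystyle\sup_{\mathcal P}E|\hat\sigma^2_{\rm EX}-\tilde\sigma^2|\le C\{s\bar\tau_n+s(s/n)^{2\alpha}\}$;

(ii) $\displaystyle\sup_{\mathcal P}E|\hat\sigma^2_{\rm SW}-\tilde\sigma^2|\le C\{s\bar\tau_n+s(s\log p/n)^{2\alpha}\}$.

Say that $\hat\sigma^2$ has the *oracle limit* if
$$\frac{\sqrt n(\hat\sigma^2-\sigma^2)}{(E\varepsilon^4-\sigma^4)^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1) \tag{2.4}$$
along every sequence of distributions in $\mathcal P$ for which $E\varepsilon^4-\sigma^4$ stays bounded away from zero.

**Theorem 2.** *Assume (C1)–(C4), and let*
$$s_n^*=\min\big\{\sqrt n/\log p,\ n^{(4\alpha-1)/(8\alpha+2)}(\log p)^{-2\alpha/(4\alpha+1)}\big\}.$$

(i) *If $s=o(s_n^*)$, then $\hat\sigma^2_{\rm SW}$ and $\hat\sigma^2_{\rm EX}$ have the oracle limit.*

(ii) *Otherwise no estimator has the oracle limit, even on the subclass with uniform design and Gaussian errors.*

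When sure screening is available, undersmoothing enlarges the range of RCV itself. Split the sample into equal halves and select a set $\hat D_i$ from half $i$. Compute $\hat v(\hat D_i,K)$ on the other half, and let $\hat\sigma^2_{\rm RCV}$ be the average of the two values.

**Proposition 1.** *Assume (C2) and (C3), and let $\varepsilon$ be independent of $\mathbf x$ with $E\varepsilon^4\le C$. Suppose that, with probability tending to one, both selected sets contain $S$ and have size at most $\bar s$, where $\bar s\ge s$ and $1+\bar sk\le n/4$. Then*
$$\hat\sigma^2_{\rm RCV}-\tilde\sigma^2=O_p\big(sK^{-2\alpha}+\sqrt{\bar sK}/n\big).$$
*In particular, if $\bar s=o(n^{(4\alpha-1)/(4\alpha+2)})$, then (2.4) holds for any $K$ with $(\bar s\sqrt n)^{1/(2\alpha)}\ll K\ll n/\bar s$, and such $K$ exist.*

**Remark 1.**

(a) The estimators (2.2) and (2.3) need the bound $\Lambda$. They do not use $s,\alpha,L,b,B$ or $g$, and no minimum signal strength is assumed.

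(b) Condition (C3) is strong when $p$ is large. Suppose only that $b\int h^2\le Eh^2(\mathbf x)\le B\int h^2$ for all additive functions $h$. Then Theorem 1(i) is unchanged, Theorem 1(ii) holds with last term $s(s^2\log p/n)^{2\alpha}$, and Theorem 2 is unchanged. See Sections A.2 and A.3.

## 3 Minimax lower bounds

Let $\mathcal R=\inf_{\hat\sigma^2}\sup_{\mathcal P}E|\hat\sigma^2-\sigma^2|$, and fix $\gamma\in(0,1)$.

**Theorem 3.** *If $s^2\le p^{1-\gamma}$, then $\mathcal R\ge c\min\{1,n^{-1/2}+s\tau_n\}$. This holds even when the design is known to be uniform.*

**Theorem 4.** *If $s\ge n^\gamma$, then*
$$\mathcal R\ge c\min\Big\{1,\ s(s/n)^{2\alpha}e^{-C\sqrt{\log n\log\log n}}\Big\}.$$
*This holds even when $S$ is known, the errors are Gaussian and $\|g-1\|_\infty\le C/\log n$.*

Theorem 4 shows that no method can increase the exponent in Proposition 1. Together with Theorem 1, the lower bounds give the minimax rate.

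**Corollary 1.** *Assume (C1)–(C4), and suppose that $s^2\le p^{1-\gamma}$ or $p\ge n^2$. Put*
$$r_n=\min\{1,\ n^{-1/2}+s\tau_n+s(s/n)^{2\alpha}\}.$$
*If $s\le n/K_*$, then $\mathcal R\asymp r_n$. In all cases, $r_ne^{-C\sqrt{\log n\log\log n}}\le\mathcal R\le Cr_n$.*

For example, let $p\ge n^2$ be polynomial in $n$ and let $s\asymp n^\beta$. Then $\mathcal R=n^{-e(\beta)+o(1)}$, where
$$e(\beta)=\max\Big[0,\ \min\Big\{\frac12,\ \frac{4\alpha}{4\alpha+1}-\beta,\ 2\alpha-(2\alpha+1)\beta\Big\}\Big].$$
The three transitions occur at $\beta=(4\alpha-1)/(8\alpha+2)$, $(4\alpha-1)/(4\alpha+1)$ and $2\alpha/(2\alpha+1)$.

## 4 Discussions

Oracle inference on $\sigma^2$ does not require recovery of the active set. It also remains possible when the prediction error is much larger than $n^{-1/2}$. The degrees of freedom correction removes the mean of the fitted noise, and only its fluctuation over candidate models remains.

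Some gaps are left. Theorem 4 loses a factor $n^{o(1)}$. When $p<n^2$ and $s$ is near or above $\sqrt p$, our upper bounds hold but we do not always have a matching lower bound. For sub-exponential errors outside (C4), the term $s\log p/n$ carries an extra factor $\log^2n$. When $s\log p>n/K_*$, our bound for the swapping estimator loses up to $(\log p)^{2\alpha}$. Finally, the constant $\lambda$ is theoretical, and we have not studied its calibration in finite samples.

## Appendix: Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Besides the inequalities of Hoeffding and Bernstein, we use two published results.

*Matrix Chernoff inequality* (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. Let its mean have extreme eigenvalues $\mu_-\le\mu_+$. For $0<\eta<1$, the spectrum of the sum lies in $[(1-\eta)\mu_-,(1+\eta)\mu_+]$ except with probability at most $2d\exp\{-\eta^2\mu_-/(3R)\}$.

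*Bousquet's inequality* (Boucheron, Lugosi and Massart, 2013, Theorem 12.5). Let $Z=\sup_u\sum_{i=1}^nu(\mathbf x_i)$, where the $\mathbf x_i$ are i.i.d. and $u$ ranges over a separable class with $Eu=0$ and $u\le1$. With $V=2EZ+n\sup_uEu^2$, we have $P(Z\ge EZ+t)\le\exp\{-t^2/(2V+2t/3)\}$.

### A.1 Proofs of Lemma 1, Theorem 1(i) and Proposition 1

**Lemma A.1.** *Under (C1), there is an event $\mathcal E$ with $P(\mathcal E^c)\le2n^{-7}$ and the following property. For each fixed symmetric $H$, vector $\mathbf u$ and $t\ge1$, the inequalities*
$$|\boldsymbol\varepsilon^TH\boldsymbol\varepsilon-\sigma^2\operatorname{tr}H|\le C(\|H\|_F\sqrt t+\vartheta\|H\|t),\qquad|\mathbf u^T\boldsymbol\varepsilon|\le C\|\mathbf u\|\sqrt{\vartheta t}$$
*hold on $\mathcal E$ outside a set of probability at most $Ce^{-t}$.*

**Proof.** For $\nu=2$, these are the Hanson–Wright and Hoeffding inequalities (Vershynin, 2018, Theorems 6.2.1 and 2.6.3).

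For $\nu=1$, put $M=8\Lambda\log n$ and $\mathcal E=\{\max_i|\varepsilon_i|\le M\}$. Let $\xi_i=\varepsilon_i1\{|\varepsilon_i|\le M\}-m_0$, with $m_0$ chosen so that $E\xi_i=0$. By Cauchy–Schwarz, $|m_0|+|E\xi_i^2-\sigma^2|\le Cn^{-4}$. On $\mathcal E$, replacing $(\boldsymbol\varepsilon,\sigma^2)$ by $(\boldsymbol\xi,E\xi_1^2)$ therefore changes the two left sides by at most $C\|H\|$ and $C\|\mathbf u\|$. Hoeffding's inequality handles the linear form. Bernstein's inequality handles the diagonal of $H$, since $E\xi_i^4\le C$ and $|\xi_i|\le2M$.

For the off-diagonal part, let $\boldsymbol\xi'$ be an independent copy of $\boldsymbol\xi$, and let $N_i,N_j'$ be independent standard normals. Symmetrization gives $Ee^{y\xi_i}\le E\cosh(2y\xi_i)\le Ee^{2y\xi_iN_i}$ for real $y$. For $|z|\le c/(M^2\|H\|)$, with sums over $i\ne j$,
$$Ee^{z\sum H_{ij}\xi_i\xi_j}\le Ee^{4z\sum H_{ij}\xi_i\xi'_j}\le Ee^{16z\sum H_{ij}\xi_i\xi_j'N_iN_j'}\le Ee^{256z^2\sum H_{ij}^2\xi_i^2\xi_j'^2}.$$
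The first step is decoupling (Vershynin, 2018, Theorem 6.1.1). The last uses $Ee^{N^TDN'}=\det(I-D^TD)^{-1/2}\le e^{\|D\|_F^2}$ for $\|D\|^2\le1/2$.

Now apply $Ee^{w\xi_i^2}\le e^{2wE\xi_i^2}$, valid for $0\le4M^2w\le1$, first to $\boldsymbol\xi$ and then to $\boldsymbol\xi'$. This is allowed because $\sum_jH_{ij}^2\le\|H\|^2$. The resulting bound is $\exp(Cz^2\|H\|_F^2)$, and Chernoff's method finishes the proof. ∎

Since the errors are independent of the design, $H$ and $\mathbf u$ may depend on the design.

**Proof of Lemma 1.** Let $r=\operatorname{rank}P_A$, $\mathbf u=(I-P_A)\mathbf f$ and $H=(r/n)I-P_A$. Then
$$(n-r)\{\hat v(A,K)-\tilde\sigma^2\}=\|\mathbf u\|^2+2\mathbf u^T\boldsymbol\varepsilon+\boldsymbol\varepsilon^TH\boldsymbol\varepsilon. \tag{A.1}$$
Here $\operatorname{tr}H=0$, $\|H\|\le1$ and $\|H\|_F^2\le r\le C|A|K$. Apply Lemma A.1 with $t=5|A|\log p$. It gives $|\boldsymbol\varepsilon^TH\boldsymbol\varepsilon|\le Cn|A|\delta_K$ and $2|\mathbf u^T\boldsymbol\varepsilon|\le\|\mathbf u\|^2/2+C\vartheta t$. The exceptional probabilities sum to at most $2n^{-7}+Cn\sum_{m\ge1}p^{-4m}$. Since $n-r\ge n/2$, the lemma follows. ∎

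**Proof of Theorem 1(i).** Add zero components so that $|S|=s$. By spline approximation (de Boor, 1978, Chapter XII) and centering, there are $h_j\in\mathcal S_K$ with $\|f_j-h_j\|_\infty\le CK^{-\alpha}$. Write $\mathbf f=\mathbf h+\mathbf e$, where $\mathbf h$ is the evaluation vector of $\mu+\sum_{j\in S}h_j$. The functions $f_j-h_j$ are orthogonal under Lebesgue measure on $[0,1]^p$, so
$$E\|\mathbf e\|^2/n\le B\sum_{j\in S}\int(f_j-h_j)^2\le CsK^{-2\alpha}. \tag{A.2}$$

Let $c_1$ be a small constant. If $s\log p>c_1n$, the claim is trivial, because $\sigma^2\le2\Lambda^2$ and the estimator is bounded. Otherwise take $K=\lfloor\min(K_*,c_1n/s)\rfloor\ge1$. Then $(s,K)$ is admissible and $\delta_K\le\bar\tau_n$. On the event of Lemma 1, the inner minimum in (2.2) lies between $\tilde\sigma^2$ and
$$\tilde\sigma^2+3\|\mathbf e\|^2/n+2\lambda s\delta_K.$$
Truncation at $3\Lambda^2$ adds at most $E(\tilde\sigma^2-3\Lambda^2)_+\le\operatorname{Var}(\tilde\sigma^2)/\Lambda^2\le C/n$ to the expected error. The exceptional event adds at most $C/n$, by Cauchy–Schwarz. Now (A.2) gives the claim. ∎

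**Proof of Proposition 1.** Condition on the half used for selection, and suppose the selected set contains $S$ and has size at most $\bar s$. Apply (A.1) to the other half. By (A.2), $E\|\mathbf u\|^2\le CnsK^{-2\alpha}$. Also $E|\mathbf u^T\boldsymbol\varepsilon|\le C(1+E\|\mathbf u\|^2)$. Since $\operatorname{tr}H=0$, we have $E(\boldsymbol\varepsilon^TH\boldsymbol\varepsilon)^2\le2E\varepsilon^4\,E\|H\|_F^2\le C\bar sK$. Averaging the two halves gives the expansion. For the stated $K$ the remainder is $o_p(n^{-1/2})$, so (2.4) follows from the central limit theorem for $\tilde\sigma^2$. That theorem applies to a fixed error law with finite fourth moment, and to sequences satisfying (C1). ∎

### A.2 Proof of Theorem 1(ii)

Take a basis of $\mathcal S_K$ that is orthonormal in $L_2[0,1]$. Let $\Psi_j$ be the $n\times k$ matrix of its values at the $j$th predictor, divided by $\sqrt n$. Let $\Psi_{(T)}$ consist of the column $\mathbf 1/\sqrt n$ and the blocks $\Psi_j$, $j\in T$.

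**Lemma A.2.** *Let $u\ge s$ be an integer with $uK\log p\le cn$, where $c$ is sufficiently small. With probability at least $1-n^{-2}$,*
$$\min_{|T|\le u}\lambda_{\min}(\Psi_{(T)}^T\Psi_{(T)})\ge b/2,\qquad\|\Psi_{(S)}\|^2\le2B,\qquad\max_j\|\Psi_j\|^2\le2B.$$

**Proof.** Fix $T$ with $|T|\le u$, and consider $h\in\mathcal H_T$ with $Eh^2=1$. Expansion in Legendre polynomials on each subinterval gives $\|h_j\|_\infty^2\le(l+1)^2K\int h_j^2$. Also $h_0^2+\sum_j\int h_j^2=\int h^2\le1/b$. Hence $\|h\|_\infty^2\le CuK$. The coordinates are independent under Lebesgue measure, so
$$Eh^4\le B\int h^4\le C\Big\{h_0^4+\sum_j\int h_j^4+\Big(\sum_j\int h_j^2\Big)^2\Big\}\le CK. \tag{A.3}$$

Apply the matrix Chernoff inequality in a basis of $\mathcal H_T$ that is orthonormal under $g$. It gives $\sup_h|n^{-1}\sum_ih^2(\mathbf x_i)-1|\le1/8$ except with probability $2n\exp\{-c'n/(uK)\}\le p^{-4}$. Using this for $S$ and the $p$ singletons proves the two upper bounds.

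It also shows that $Z=\sup_h\sum_i\{1-h^2(\mathbf x_i)\}$, which is at most $n$, has $EZ\le n/4$. Since $1-h^2\le1$, Bousquet's inequality and (A.3) give
$$P(Z>n/2)\le e^{-c'n/K}\le p^{-u-4}.$$
A union bound over the sets of size $u$, together with $Eh^2\ge b\int h^2$, proves the lower bound. ∎

**Proof of Theorem 1(ii).** Again we may assume $s\log p\le c_1n$. Put
$$\kappa=4B/b,\qquad m=s+\lceil24\kappa^2\rceil s,\qquad K=\lfloor\min\{K_*,c_1n/(s\log p)\}\rfloor.$$
For small $c_1$, the pair $(m,K)$ is admissible and Lemma A.2 applies with $u=m+s$. Work on its event.

For $|A|=m$, let $F(A)=\|(I-P_A)\mathbf h\|^2$ and $J=S\setminus A$. We will bound $F(\hat A_{m,K})$. If $J$ is empty then $F(A)=0$, so suppose it is not.

*Step 1: insertions.* Let $H^+=\sum_{j\in J}(P_{A\cup\{j\}}-P_A)$. Its $j$th summand is the projection onto the columns of $\tilde\Psi_j=(I-P_A)\Psi_j$. By Lemma A.2, the squared singular values of each $\tilde\Psi_j$, and of $\tilde\Psi=(\tilde\Psi_j)_{j\in J}$, lie in $[b/2,2B]$. Therefore
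$$(2B)^{-1}\tilde\Psi\tilde\Psi^T\preceq H^+\preceq(2/b)\tilde\Psi\tilde\Psi^T.$$
The vector $(I-P_A)\mathbf h$ lies in the column space of $\tilde\Psi$. Hence
$$\|H^+\|\le\kappa,\qquad\operatorname{tr}H^+=|J|k,\qquad\mathbf h^TH^+\mathbf h\ge F(A)/\kappa. \tag{A.4}$$

*Step 2: deletions.* For $j\in J$, put $A'=A\cup\{j\}$ and $H^-=\sum_{i\in A\setminus S}(P_{A'}-P_{A'\setminus\{i\}})$. For $\mathbf y\in\mathbb R^n$, let $\beta_i$ be the coefficient block of $\Psi_i$ in $P_{A'}\mathbf y$. Dropping this block leaves a vector in the range of $P_{A'\setminus\{i\}}$. Thus
$$\mathbf y^TH^-\mathbf y\le\sum_{i\in A\setminus S}\|\Psi_i\beta_i\|^2\le2B\sum_{i\in A\setminus S}\|\beta_i\|^2\le\kappa\|\mathbf y\|^2.$$
When $\mathbf y=\mathbf h$, the $\beta_i$ with $i\notin S$ are also coefficient blocks of $P_{A'}\mathbf h-\mathbf h$ in $\Psi_{(A\cup S)}$. The last bound can then be replaced by $\kappa\|P_{A'}\mathbf h-\mathbf h\|^2$. Consequently
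$$\|H^-\|\le\kappa,\qquad\operatorname{tr}H^-=|A\setminus S|k,\qquad\mathbf h^TH^-\mathbf h\le\kappa F(A). \tag{A.5}$$

*Step 3: noise.* As $A$ and $j$ vary, there are at most $2p^{m+1}$ matrices $H=H^\pm$, all determined by the design. Each satisfies $\|H\|_F^2\le\kappa mk$ and $\|H\mathbf f\|^2\le\kappa\mathbf f^TH\mathbf f$. Apply Lemma A.1 with $\mathbf u=H\mathbf f$ and $t=5m\log p$. Outside an event of probability $Cn^{-2}$, all these matrices satisfy
$$|\mathbf Y^TH\mathbf Y-\sigma^2\operatorname{tr}H-\mathbf f^TH\mathbf f|\le\tfrac12\mathbf f^TH\mathbf f+Cnm\delta_K.$$
Since $\mathbf f=\mathbf h+\mathbf e$, it follows that
$$\tfrac14\mathbf h^TH\mathbf h-R\le\mathbf Y^TH\mathbf Y-\sigma^2\operatorname{tr}H\le3\mathbf h^TH\mathbf h+R, \tag{A.6}$$
where $R=C(\|\mathbf e\|^2+ns\delta_K)$. Lemma A.1 with $H=I$ and $t=2\log n$ also lets us assume $\|\boldsymbol\varepsilon\|^2\le Cn$.

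*Step 4: the terminal set.* Take $A=\hat A_{m,K}$ and $F=F(A)$. We show that $F\le CR$, and may suppose $F>4\kappa R$. By (A.4), (A.6) and averaging over $J$, inserting some $j\in J$ lowers the RSS by at least
$$\sigma^2k+\{F/(4\kappa)-R\}/s.$$
By (A.5), (A.6) and averaging over $A\setminus S$, deleting some $i\in A\setminus S$ then raises it by at most
$$\sigma^2k+(3\kappa F+R)/(m-s).$$
The terms $\sigma^2k$ cancel. By the stopping rule, the net decrease is at most
$$1+\mathrm{RSS}(A)/n\le C+3(F+\|\mathbf e\|^2)/n.$$
Multiply by $s$ and use $m-s\ge24\kappa^2s$ to obtain
$$F/(8\kappa)\le2R+Cs+3(s/n)(F+\|\mathbf e\|^2).$$
Since $s/n\le c_1$ is small and $n\delta_K\ge1$, this gives $F\le CR$.

Thus $\|(I-P_A)\mathbf f\|^2\le CR$. By Lemma 1, the inner minimum in (2.3) lies between $\tilde\sigma^2$ and $\tilde\sigma^2+CR/n$. The proof ends as in part (i). ∎

Under the weaker condition of Remark 1(b), only (A.3) changes. It becomes $Eh^4\le\|h\|_\infty^2\le CuK$. Lemma A.2 then holds when $u^2K\log p\le cn$, and we take $K=\lfloor\min\{K_*,c_1n/(s^2\log p)\}\rfloor$.

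### A.3 Proofs of Theorems 2 and 3

For the lower bounds, rescale $Y$ so that $\Lambda=4$. This only changes $L$ and the constants. Every centered error with $Ee^{t\varepsilon}\le e^{t^2}$ for all $t$ then satisfies (C1).

We use Le Cam's bound. Suppose $\sigma^2$ is constant under each of two priors on $\mathcal P$, and the two values differ by $\Delta$. Then $\mathcal R\ge\Delta(1-\mathrm{TV})/2$, where TV is the total variation distance between the two laws of the data.

Fix a nonzero smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. Put $\rho=\int\psi^2$ and $\psi_t(x)=\psi(Kx-t+1)$ for $t=1,\dots,K$. The supports are disjoint, so
$$\sum_tc_t\psi_t\ \text{ satisfies (C2) whenever }\ \max_t|c_t|\le cK^{-\alpha}. \tag{A.7}$$

**Lemma A.3.** *Let $s^2\le p^{1-\gamma}$ and $0<v\le c_2\min(1,s\tau_n)$, with $c_2$ sufficiently small, and let the design be uniform. There are a prior on $f$ and an error density $q$ of variance $1+\rho v$ such that the following two models lie in $\mathcal P$ and have $\mathrm{TV}\to0$:*

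- *$f$ is drawn from the prior and $\varepsilon\sim\mathcal N(0,1)$;*
- *$f=0$ and $\varepsilon\sim q$.*

*If $nv^4\to0$, then $q$ may be replaced by $\mathcal N(0,1+\rho v)$.*

**Proof.** Put $a^2=v/s$. If $\log p/n\ge K_*^{-2\alpha}$, take $K=1$. Then $a^2\le c_2$ and $na^4\le na^2\le2c_2\log p$. Otherwise $1\le K_*\le n$, and we take $K=\lceil K_*\rceil$. Then $a^2\le2c_2K_*^{-2\alpha}$, and both $na^4$ and $n^2a^4/K$ are at most $4c_2^2\log p$.

Draw $S$ uniformly among sets of size $s$, draw independent uniform signs $\theta_{jt}$, and set
$$f=a\sum_{j\in S}W_j,\qquad W_j=\sum_t\theta_{jt}\psi_t(X_j).$$
By (A.7), this satisfies (C2). Given the signs, the $W_j$ are i.i.d., symmetric and bounded by one. Their law does not depend on the signs, and $W_j$ is independent of the subinterval containing $X_j$. Let $q$ be the density of $a\sum_{j\in S}W_j$ plus an independent standard normal. It satisfies (C1) and has variance $1+\rho v$.

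With $\varphi$ the standard normal density, the likelihood ratio of one observation is
$$\Gamma(w,y)=\varphi\Big(y-a\sum_{j\in S}w_j\Big)\Big/q(y).$$
Take a second draw $(S',\theta')$, with ratio $\Gamma'$, and let $J=S\cap S'$. For $j\in J$ we have $W_j'=\eta_jW_j$. The sign $\eta_j$ is independent of $W_j$ and has mean $\bar\eta_j=K^{-1}\sum_t\theta_{jt}\theta'_{jt}$.

Work in $L_2$ of the model $f=0$, with expectation $E_0$. In each variable $w_j$, split functions orthogonally into constant, odd and centered even parts. Let $O_j$ and $V_j$ be the projections onto the last two. Then $E_0\Gamma\Gamma'=\langle\Gamma,\bigotimes_{j\in S}T_j\,\Gamma\rangle$, where $T_j$ multiplies the three parts by $(1,\bar\eta_j,1)$ if $j\in J$, and by $(1,0,0)$ otherwise. The component of $\Gamma$ that is constant in every $w_j$ equals one. Every other contributing component is odd or centered even in some $j\in J$. Hence
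$$E_0\Gamma\Gamma'\le1+\sum_{j\in J}\big(|\bar\eta_j|\,\|O_j\Gamma\|^2+\|V_j\Gamma\|^2\big).$$

Jensen's inequality gives $q\ge e^{-v/2}\varphi$. So $\int\varphi^{(r)}(y-u)^2/q(y)\,dy\le Ce^{2u^2}$ for $r=1,2$. For $0\le z\le1$, the variable $U=a(zW_j+\sum_{i\in S\setminus\{j\}}W_i)$ is sub-Gaussian with variance proxy $v$, so $Ee^{2U^2}\le(1-4v)^{-1/2}$. The projection $O_j$ annihilates functions constant in $w_j$, and $V_j$ annihilates functions affine in $w_j$. Taylor's formula with integral remainder therefore gives $\|O_j\Gamma\|^2\le Ca^2$ and $\|V_j\Gamma\|^2\le Ca^4$.

Under the prior, the $\bar\eta_j$ are independent, and $Ee^{z|\bar\eta_j|}\le\min\{e^z,2e^{z^2/(2K)}\}$ for $z\ge0$. For small $c_2$, the $\chi^2$ divergence of the full sample thus satisfies
$$1+\chi^2=E(E_0\Gamma\Gamma')^n\le E\prod_{j\in J}e^{Cna^2|\bar\eta_j|+Cna^4}\le E(2p^{\gamma/2})^{|J|}\le\exp(2s^2p^{\gamma/2-1})\to1.$$
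The last inequality is Hoeffding's comparison of the hypergeometric variable $|J|$ with a binomial variable with parameters $s$ and $s/p$.

For the final claim, let $U=a\sum_{j\in S}W_j$ and $N\sim\mathcal N(0,\rho v)$, and let $q_0$ be the $\mathcal N(0,1+\rho v)$ density. The odd moments of $U$ and $N$ vanish, and their variances agree. Their moments of even order $r$ lie in $[0,v^{r/2}(r-1)!!]$. Since $q_0\ge\varphi/\sqrt2$, expansion in Hermite polynomials gives
$$\int\frac{(q-q_0)^2}{q_0}\le\sqrt2\sum_{r\ge4}\frac{(EU^r-EN^r)^2}{r!}\le Cv^4.$$
The $n$-fold products therefore have $\mathrm{TV}\to0$ when $nv^4\to0$. ∎

**Proof of Theorem 3.** Apply Le Cam's bound and Lemma A.3 with $v=c_2\min(1,s\tau_n)$. For the term $n^{-1/2}$, take $f=0$ and compare normal errors with variances $1$ and $1+cn^{-1/2}$. ∎

**Proof of Theorem 2.** Note that $s_n^*\asymp1/(\sqrt n\tau_n)$.

(i) Here $s\tau_n=o(n^{-1/2})$. Since $\tau_n\ge\sqrt{K_*\log p}/n$, we get $s^2K_*\log p=o(n)$. The last terms in Theorem 1, and in Remark 1(b), are then at most $sK_*^{-2\alpha}\le s\tau_n$. Both estimators equal $\tilde\sigma^2+o_p(n^{-1/2})$ uniformly over $\mathcal P$, and Lyapunov's theorem gives (2.4).

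(ii) Pass to a subsequence on which $\sqrt ns\tau_n$ is bounded away from zero. This remains true if $s$ is reduced to $\min\{s,\lceil n^{(4\alpha-1)/(8\alpha+2)}\rceil\}$. After this reduction, $s^2\le p^{1-\gamma}$ with $\gamma=1/(4\alpha+1)$. Apply the Gaussian version of Lemma A.3 with $v=cn^{-1/2}$.

If $\hat\sigma^2$ had the oracle limit, $P(\hat\sigma^2\le1)$ would tend to $1/2$ uniformly over the support of the prior. Under $f=0$ it would tend to $P\{\mathcal N(0,2)\le-\rho c\}<1/2$. This contradicts $\mathrm{TV}\to0$. ∎

### A.4 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** We construct two mixtures under which the design has the same law and $\mathbf Y$ is conditionally Gaussian. We then match the conditional covariances. Let $S=\{1,\dots,s\}$ and
$$\omega=e^{\sqrt{\log n\log\log n}},\qquad K=\lceil\omega n/s\rceil,\qquad m=\Big\lceil\frac{4\log n}{\log\omega}\Big\rceil,\qquad a_r=\frac r{\log^5n}\quad(1\le r\le m).$$
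For large $n$, we have $m\le\log n$ and $(2/a_1)^m\le\omega^{30}$.

*Step 1: a prior on the design.* Define the vector
$$\phi(\mathbf x)=(s\rho)^{-1/2}\big(\psi_t(X_j)\big)_{j\le s,\,t\le K}\in\mathbb R^{sK}.$$
For $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_r\in\mathbb R^{sK}$, put
$$Z_r(\mathbf x)=\xi_r^T\phi(\mathbf x),\qquad u_\xi=\exp\Big(-\frac12\sum_ra_rZ_r^2\Big),\qquad N(\xi)=\int u_\xi,\qquad g_\xi=\frac{u_\xi}{N(\xi)}.$$
Give $\xi$ the prior density proportional to $N(\xi)^ne^{-\|\xi\|^2/2}$, which is proper since $0<N\le1$. Given $\xi$, draw $\mathbf x_1,\dots,\mathbf x_n$ independently from $g_\xi$.

Let $\Phi$ have rows $\phi(\mathbf x_i)^T$, and let $G=\Phi\Phi^T$. The factor $N(\xi)^n$ cancels in the joint density. Given the design, the $\xi_r$ are therefore independent, with
$$\xi_r\sim\mathcal N\big(0,(I+a_r\Phi^T\Phi)^{-1}\big),\qquad\Phi\xi_r\sim\mathcal N\big(0,G(I+a_rG)^{-1}\big). \tag{A.8}$$
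Call $\xi$ *good* if all its entries are at most $\sqrt{8\log n}$ in absolute value. The entries have conditional variance at most one, so $\xi$ is good except with probability at most $2msKn^{-4}\le n^{-2}$.

Fix a good $\xi$. Under Lebesgue measure, $Z_r$ is a sum of $s$ independent centered terms bounded by $\{8\log n/(s\rho)\}^{1/2}$. By Hoeffding's inequality, $\max_rZ_r^2\le C\log^2n$ outside a set of measure $n^{-3}$. Since $\sum_ra_r\le\log^{-3}n$, we have $u_\xi\ge1-C_1/\log n$ outside that set. In particular $g_\xi\le2$. Let $\bar g_\xi$ be the density proportional to $\max(u_\xi,1-C_1/\log n)$. Then
$$\|\bar g_\xi-1\|_\infty\le C/\log n,\qquad\int|\bar g_\xi-g_\xi|\le Cn^{-3}. \tag{A.9}$$

*Step 2: the Gram matrix.* We claim that
$$P(\|G-I\|>\omega^{-1/4})\to0. \tag{A.10}$$
Given a good $\xi$, generate the design by accepting uniform points with probability $g_\xi/2$. Except with probability $e^{-cn}$, the first $4n$ proposals suffice. In that case $G$ is a principal submatrix of their Gram matrix $G'$, so $\|G-I\|\le\|G'-I\|$.

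Write $G'=s^{-1}\sum_{j\le s}G_j$, where $G_j$ is the contribution of coordinate $j$. The $G_j$ are independent and positive semidefinite, with mean $I$. Moreover $\rho\|G_j\|$ is at most the largest number of proposals whose $j$th coordinate lies in one subinterval. Each such count is binomial with mean at most $4s/\omega$, and $s/\omega\ge n^{\gamma/2}$. Hence
$$P\{\rho\|G_j\|>24s/\omega\}\le K2^{-24s/\omega}\le n^{-5}.$$
Replace $G_j$ by zero on this event. This changes its mean by $O(n^{-4})$ in norm, and changes $G'$ with probability at most $n^{-4}$. The matrix Chernoff inequality gives $\|G'-I\|\le\omega^{-1/4}$ except with probability $n^{-4}+8ne^{-c\sqrt\omega}\to0$. This proves (A.10).

*Step 3: matching covariances.* Partial fractions give
$$1-\sum_{r=1}^m\frac{w_rx}{1+a_rx}=\frac{(1-x)^m}{\prod_{r}(1+a_rx)},\qquad w_r=\frac{(1+a_r)^m}{\prod_{t\ne r}(a_r-a_t)}. \tag{A.11}$$
Indeed, after clearing denominators, both sides are polynomials of degree at most $m$ that agree at $0$ and at each $-1/a_r$. Also $|w_r|\le(2/a_1)^m\le\omega^{30}$.

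Let $w_r^\pm$ be the positive and negative parts of $w_r$. Put
$$\Delta=\min\{1,\ s(s/n)^{2\alpha}\omega^{-31-2\alpha}\},\qquad f^\pm=\sum_r(\Delta w_r^\pm)^{1/2}Z_r.$$
Pair $f^+$ with $\mathcal N(0,1)$ errors, and $f^-$ with $\mathcal N(0,1+\Delta)$ errors. The design has the same law in both mixtures. By (A.8), given the design, $\mathbf Y$ is centered normal with covariance
$$\Sigma_+=I+\Delta\sum_rw_r^+G(I+a_rG)^{-1}\quad\text{or}\quad\Sigma_-=(1+\Delta)I+\Delta\sum_rw_r^-G(I+a_rG)^{-1}.$$
By (A.11),
$$D:=\Sigma_--\Sigma_+=\Delta(I-G)^m\prod_r(I+a_rG)^{-1}.$$
When $\|G-I\|\le\omega^{-1/4}$, this gives $\|D\|_F^2\le n\omega^{-m/2}\le1/n$. Since $\Sigma_\pm\succeq I$, the two conditional Kullback–Leibler divergences then sum to
$$\tfrac12\operatorname{tr}(\Sigma_+^{-1}D\Sigma_-^{-1}D)\le1/(2n).$$
Pinsker's inequality and (A.10) show that the two mixtures have $\mathrm{TV}\to0$.

*Step 4: membership in $\mathcal P$.* Condition the prior on good $\xi$, and replace $g_\xi$ by $\bar g_\xi$. By Step 1, each mixture changes by $O(n^{-2})$ in total variation. Condition (C3) now holds by (A.9). The functions $f^\pm$ are additive in the first $s$ coordinates, and the coefficient of each $\psi_t(X_j)$ is at most
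$$m\sqrt{8\log n}\;\omega^{15}\{\Delta/(s\rho)\}^{1/2}\le Cm\sqrt{\log n}\;\omega^{-1/2}K^{-\alpha}=o(K^{-\alpha})$$
in absolute value. So (C2) holds by (A.7). Le Cam's bound gives $\mathcal R\ge\Delta/3$ for large $n$. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1(i), (C4) and $E|\tilde\sigma^2-\sigma^2|\le Cn^{-1/2}$.

The bound of Theorem 3 also holds when $p\ge n^2$. To see this, reduce $s$ to $\min\{s,\lceil n^{4\alpha/(4\alpha+1)}\rceil\}$. This leaves $\min(1,s\tau_n)$ unchanged and makes the theorem applicable.

If $s\le n/K_*$, then $(s/n)^{2\alpha}\le\tau_n$, and the bounds match. Otherwise $s\ge n^{(4\alpha-1)/(4\alpha+1)}$, and Theorem 4 supplies the remaining term. ∎
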